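# The Input Cost of Proxy Control Barrier Functions: A Tower of Exponentials and a Sharp Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Proxy Control Barrier Function (PCBF) scheme of Wang and Xu, a safety filter steers $m$ virtual integrators, and a tracking controller holds $n$ further plant states in a tube around them. This work quantifies the input that tracking requires. We first study the logarithmic prescribed performance law that the scheme uses for unknown plants. On a chain of $n\ge2$ integrators with fixed gains and funnels, a sufficiently large demand $D$ that decreases at a suitable rate drives the input to a tower of $n-1$ exponentials in $D$. This height is exact, and for $m=1$ one large set-point change produces it. Next, let $m<n$, let the virtual input have an unknown bound $D$, and let $\Omega$ satisfy a mild regularity condition. Some causal controller holds the chain in the tube with input $O(D\,\Omega(D)^{n-m})$ if and only if $\int_1^\infty\Omega^{-m}<\infty$. For $m=1$, a static model-free law attains every such bound on scalar strict-feedback plants with linearly bounded drift and with control coefficients of known sign that are bounded above and away from zero. Hence the tower can be lowered to $D^n(\log D)^{n-1+\epsilon}$, but not to $D^n(\log D)^{n-1}$.

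## I. Introduction

Control Barrier Functions (CBFs) enforce state constraints by filtering a nominal input [2], and they usually need a model. The PCBF scheme of Wang and Xu [1] removes most of this requirement for strict-feedback systems. A CBF filter acts on a proxy with $m$ virtual integrators, and a separate controller keeps the tracking error inside a tube. For unknown dynamics, [1] assigns the second task to the approximation-free Prescribed Performance Control (PPC) law of Bechlioulis and Rovithakis [3], [4], which works for arbitrary positive gains. The authors of [1] report large, oscillatory inputs for this law with $m=1$, and they note that narrower tubes may demand more input. Neither effect is quantified there.

Input size is a recognized concern in PPC and in the related theory of funnel control [5], [6], which has recently been connected with model-free CBFs [7]. One line of work gives sufficient actuator limits when bounds on the plant and the reference are known [8]. Another relaxes the tube when the actuator saturates [9]–[11]. In the PCBF scheme, the tube is built into the barrier condition and cannot be relaxed. The signal to be tracked also comes from an online optimization, so its bound is not known beforehand. The closest lower bounds we know concern peaking under fast pole placement [12], gain budgets in prescribed-time regulation [13], and Stechkin's trade-off between the accuracy and the norm of a smoothing operator [14]. None of them gives the growth of the PPC input or the cost of an unknown bound.

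This paper makes three contributions.

1. On an integrator chain, the logarithmic law needs an input of the size of a tower of $n-1$ exponentials when a large demand decreases at a suitable rate. A matching upper bound shows that the height is exact.
2. For every $m<n$, an integral test decides which regular input bounds a causal controller can guarantee on the chain. The best constant is determined up to a factor that does not depend on the tube.
3. For $m=1$, a static model-free law attains every bound that passes the test, on plants with linearly bounded drift and bounded control coefficients of known sign.

Section II sets up the problem, Section III treats the logarithmic law, Section IV gives the optimal bounds, and Section V concludes. The proofs are in the Appendix.

*Notation*: We write $[n]=\{1,\dots,n\}$ and $\bar z_i=(z_1,\dots,z_i)$. The tower function is defined by $\exp_0(a)=a$ and $\exp_{j+1}(a)=\exp(\exp_j(a))$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

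## II. Motivation and Problem Formulation

### A. Motivation

The scheme of [1] applies to systems
$$\dot x=f_0(x)+g_0(x)z_1,\qquad \dot z_i=f_i(x,\bar z_i)+g_i(x,\bar z_i)z_{i+1},\quad i\in[n],\tag{1}$$
with input $z_{n+1}=u$ and safe set $\{h(x)\ge0\}$. Throughout, the $z_i$ are scalars. The proxy contains the integrators
$$\dot\mu_1=\mu_2,\ \dots,\ \dot\mu_m=\nu,\qquad \mu_1(0)=z_1(0),\tag{2}$$
and $\nu$ solves a CBF quadratic program (QP). The safety guarantee of [1] requires the error $e=z_1-\mu_1$ to satisfy $|e(t)|\le\rho(t)$.

For unknown $f_i$ and positive $g_i$, [1, Proposition 1] enforces this tube by
$$\xi_i=\frac{z_i-\eta_{i-1}}{\rho_i(t)},\qquad \eta_i=-k_i\log\frac{1+\xi_i}{1-\xi_i},\qquad u=\eta_n,\tag{3}$$
where $\eta_0=\mu_1$ and $\rho_1=\rho$. The proof that $u$ is bounded [4] estimates $\dot\eta_i$ by an exponential of the bound on $\eta_i$, and then estimates $\eta_{i+1}$ by the bound on $\dot\eta_i$. The result is a tower of exponentials. One would expect such a worst-case recursion to be very loose, at least for simple plants and smooth signals. We will show that it is not.

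### B. Problem Formulation

Our lower bounds are proved for the chain
$$\dot z_1=z_2+d(t),\qquad \dot z_i=z_{i+1}\quad(2\le i\le n),\qquad n\ge2.\tag{4}$$
We call $w=\dot\mu_1-d$ the *demand*. Since $\dot e=z_2-w$, it is the value of $z_2$ that holds the error constant. For $m=1$ and $d=0$ it equals $\nu$.

**Problem 1.** Determine how the peak input of the law (3) grows with the demand. Determine also the slowest growth achievable by a controller that keeps $|e|\le\rho$ without knowing a bound on $\nu$.

## III. Input Growth of the Logarithmic Law

### A. Lower and Upper Bounds

*Assumption 1.* The funnels $\rho_i$ are $C^2$. There is $\Gamma\ge1$ such that $k_i,\rho_i(t)\in[\Gamma^{-1},\Gamma]$ and $|\dot\rho_i(t)|,|\ddot\rho_i(t)|\le\Gamma$ for all $i\in[n]$ and $t\ge0$.

For a suitable $\Gamma$, this covers any positive gains together with constant funnels or the usual exponential ones. The next theorem is proved in Appendix A.

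**Theorem 1.** *Consider the chain (4) under the law (3), with $e(0)=0$ and $|\xi_i(0)|<1$ for $i\in[n]$. Let Assumption 1 hold. There is a constant $K$, depending only on $\Gamma$, with the following properties.*

*(i) Let $K\le B\le D$. Suppose that $w$ is $C^1$ and*
$$w\ge D,\qquad B\le-\dot w\le D^3\qquad\text{on }[0,K/B].\tag{5}$$
*Then*
$$\max_{0\le t\le K/B}|u(t)|\ \ge\ \exp_{n-1}\!\Big(\frac{D}{4k_1}\Big).$$

*(ii) Let $D\ge K$. If $w$ is continuous, $|w|\le D$, and $|\eta_i(0)|\le D$ for $i\in[n]$, then*
$$\sup_{t\ge0}|u(t)|\ \le\ \exp_{n-1}\!\Big(\frac{2D}{k_1}\Big).$$

**Remark 1.** The mechanism can be described informally. A demand of size $A$ at level $i$ presses $\xi_i$ against its boundary, where the local gain is about $e^{A/k_i}$. If the demand is falling, $z_{i+1}$ has to reverse, and for that $\xi_{i+1}$ has to cross its own funnel. The high gain throws it across at a speed of at least order $e^{A/(2k_i)}$. This speed is the demand at level $i+1$, and it starts to fall on arrival. The same event therefore repeats one level down and one exponential higher.

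**Remark 2.** The constant $K$ does not depend on $n$, so one fixed demand gives a peak input that is a non-elementary function of the order. We have not optimized $K$. The gains are fixed before $D$, as they must be when $D$ is unknown. The proof uses the decrease of $w$, and we make no lower-bound claim for constant or increasing demands.

### B. Consequence for the Overall System

Condition (5) arises inside the PCBF loop without any disturbance. Take $f_0=0$, $g_0=1$, $m=1$ and a constant set-point $x_d$. The nominal controller of [1, Corollary 1] is then
$$\nu_d=q_0(x_d-x)-q_1\mu_1,\qquad q_0,q_1>0.\tag{6}$$
Let $\bar h$ be the truncation level of the barrier, denoted $\xi$ in [1]. Under the hypotheses of [1, Theorem 1], the QP returns $\nu=\nu_d$ wherever $h(x)\ge\bar h$. Indeed, its constraint there is satisfied and does not involve $\nu$ [1, Appendix A].

**Corollary 1.** *Consider this closed loop with the chain (4), $d=0$, and the law (3) under Assumption 1. Let $h(x(0))>\bar h$, $z_1(0)=0$ and $|\xi_i(0)|<1$, and put $D=q_0(x_d-x(0))$. For all $D$ above a threshold independent of $n$, the input satisfies $|u|\ge\exp_{n-1}(D/(5k_1))$ at some time of order $1/D$.*

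The proof is in Appendix B. The following example shows that, in the presence of a disturbance, additional virtual integrators do not help.

**Example 1.** Let $m$ be arbitrary, hold the proxy at $\mu_1\equiv0$, and start (4) at rest. Apply the gust $d(t)=-De^{-t}$. For large $D$, condition (5) holds with $0.8D$ in place of $D$ and with $B=D/2$. Hence
$$\exp_{n-1}\!\Big(\frac{D}{5k_1}\Big)\le\sup_{t\ge0}|u(t)|\le\exp_{n-1}\!\Big(\frac{2D}{k_1}\Big).$$

## IV. Optimal Input Growth

### A. A Limit for All Causal Controllers

Let $1\le m<n$ and $d=0$. Let $\rho$ be constant, and let (2) and (4) start at zero.

A *tracker* is a map from bounded Lipschitz signals $\nu$ to inputs $u$ such that $u|_{[0,t]}$ depends only on $\nu|_{[0,t]}$. This includes well-posed static, dynamic and switching feedback, with full knowledge of the plant. A tracker has *envelope* $U$ if, for every $D\ge1$,
$$\sup|\nu|\le D\quad\Longrightarrow\quad \sup|e|\le\rho\ \text{ and }\ \sup|u|\le U(D).$$

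We describe envelopes by a bandwidth function $\Omega$.

*Assumption 2.* The function $\Omega:[1,\infty)\to[1,\infty)$ is smooth, $\Omega(1)=1$, and $1/m\le s\Omega'(s)/\Omega(s)\le\kappa$ for some constant $\kappa$.

Define
$$I=\int_1^\infty\frac{ds}{\Omega(s)^m}\in(0,\infty].$$
The next theorem is proved in Appendix C.

**Theorem 2.** *Let Assumption 2 hold. There are constants $c,C>0$, depending only on $n$ and $\kappa$, such that:*

*(i) If a tracker has envelope $\Lambda D\,\Omega(D)^{n-m}$, then $I<\infty$ and $\Lambda\ge c\,(I/\rho)^{(n-m)/m}$.*

*(ii) If $I<\infty$, some tracker has this envelope with $\Lambda=C\,(I/\rho)^{(n-m)/m}$.*

**Remark 3.** Take $\Omega(s)^m=s(1+\log s)^p$ with $p\ge0$. A constant multiple of
$$D^{n/m}\Big(\frac{(1+\log D)^p}{\rho}\Big)^{(n-m)/m}$$
is then an envelope if and only if $p>1$. This quantifies the trade-off between the number of virtual integrators, the tube and the input. The powers of $D$ and $\rho$ follow the scaling in Stechkin's problem [14]. The logarithm is the cost of not knowing $D$, and the test that produces it is of Osgood type.

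### B. Model-Free Control Design

The tracker in Theorem 2(ii) is a feedforward for a known plant. For $m=1$ we now attain the same envelopes by static feedback that does not use the model. The idea is to make the width of each funnel proportional to the current gain of the preceding level. Scaling errors by powers of a gain is standard in high-gain design [15]. Here the gains are static functions of the errors.

Let $\Omega$ satisfy Assumption 2 with $m=1$, and let $I<\infty$. Define $S,\sigma:(-1,1)\to[1,\infty)$ by
$$\int_1^{S(\zeta)}\frac{ds}{\Omega(s)}=I\zeta^2,\qquad \sigma(\zeta)=(1-\zeta^2)^{-n^2}.$$
Both are smooth and tend to infinity as $|\zeta|\to1$. For a constant $k\ge1$, the proposed law is
$$\begin{aligned}
\zeta_1&=e/\rho, &\omega_1&=kS(\zeta_1),\\
\zeta_i&=2z_i/\omega_{i-1}+2\zeta_{i-1},\quad &\omega_i&=\omega_{i-1}\,\Omega(S(\zeta_1))\,\sigma(\zeta_i),\quad 2\le i\le n,\\
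u&=-\omega_n\zeta_n.
\end{aligned}\tag{7}$$
Since $e(0)=0$, choosing $k\ge2^{n+1}\max_{i\ge2}|z_i(0)|$ gives $|\zeta_i(0)|\le1/2$ for all $i$.

We regard the dependence of $f_i,g_i$ on $x$ as dependence on time, and assume that they are continuous and locally Lipschitz in $\bar z_i$. Known negative control directions are removed by changing the signs of the states and the input. The proof of the following theorem is in Appendix D.

**Theorem 3.** *Consider $\dot z_i=f_i(t,\bar z_i)+g_i(t,\bar z_i)z_{i+1}$, $i\in[n]$, under the law (7). Suppose that $g_i\ge\Gamma^{-1}$, $\rho$ satisfies Assumption 1, $\mu_1$ is $C^1$, and $|\zeta_i(0)|\le1/2$.*

*(i) If $\mu_1,\dot\mu_1$ are bounded, and $f_i,g_i$ are bounded for bounded $\bar z_i$ uniformly in $t$, then the solution is global and bounded, $u$ is bounded, and $|e|<\rho$.*

*(ii) Suppose instead that, for some $D\ge1$ and along the solution,*
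$$|\dot\mu_1|\le D,\qquad g_i\le\Gamma,\qquad |f_i|\le D+\Gamma\sum_{j=2}^i|z_j|.$$
*Then the solution is global, $|e|<\rho$, and*
$$\sup|u|\le C\,D\,\Omega(D)^{n-1},$$
*where $C$ depends only on $n,k,\Gamma$ and $\Omega$.*

**Remark 4.** Part (i) allows (7) to replace (3) in the PCBF scheme. Like [1, Proposition 1], it takes boundedness of the proxy signals as a hypothesis. By Theorem 2(i), part (ii) fails for every causal controller when $I=\infty$, even on the known chain. For $1<m<n$, we have not constructed a model-free feedback that attains the smaller envelopes of Theorem 2.

**Example 2.** For $\Omega(s)=s(1+\log s)^2$, the functions in (7) are explicit:
$$S(\zeta)=\exp\frac{\zeta^2}{1-\zeta^2},\qquad \Omega(S(\zeta))=\frac{S(\zeta)}{(1-\zeta^2)^2}.$$
On the gust of Example 1, this law keeps the same tube with $|u|\le CD^n(1+\log D)^{2(n-1)}$.

No controller can improve the power $D^n$ on this gust. For large $D$ we have $w\ge D/2$ on $[0,8\Gamma/D]$, so $|e|\le\Gamma$ forces $z_2>D/4$ somewhere on that interval. Since $|z_2(t)|\le t^{n-1}\sup|u|$, it follows that $\sup|u|\ge cD^n$.

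## V. Conclusion

The logarithmic tracking law in the PCBF scheme keeps its input bounded, but on an integrator chain the bound is a tower of exponentials, and smooth decreasing demands attain its height. The growth that is unavoidable on the chain is polynomial up to logarithms and is characterized by an integral test. With one virtual integrator, a static model-free law attains it for linearly bounded plants. Model-free laws that exploit more virtual integrators, and the behavior of the logarithmic law under constant loads, remain open.

## Appendix

### A. Proof of Theorem 1

In this subsection, $c$ and $C$ depend only on $\Gamma$, and "large" means larger than a constant depending only on $\Gamma$. Define
$$F_1=w+\dot\rho_1\xi_1,\qquad F_i=\dot\eta_{i-1}+\dot\rho_i\xi_i\quad(i\ge2),\qquad y_i=F_i-z_{i+1}.$$
Differentiating (3) and using $\xi_i=-\tanh(\eta_i/2k_i)$ gives
$$\rho_i\dot\xi_i=-y_i,\qquad \dot\eta_i=G_iy_i,\qquad G_i=\frac{2k_i}{\rho_i}\cosh^2\frac{\eta_i}{2k_i}\asymp e^{|\eta_i|/k_i}.\tag{8}$$
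Moreover,
$$|z_{i+1}-\eta_i|\le\Gamma.\tag{9}$$
These relations are unchanged when $w$ and all states change sign. If $w$ is $C^1$, then so is every $F_i$.

*Upper bound.* This is the argument of [4] with the constants retained. Suppose $|F_i|\le\Phi_i$ with $\Phi_i\ge D$. By (8) and (9), $|\eta_i|$ decreases whenever it exceeds $\Phi_i+\Gamma$. Hence $|\eta_i|\le\Phi_i+\Gamma$ and
$$|F_{i+1}|\le\Phi_{i+1}:=C\Phi_ie^{\Phi_i/k_i},$$
where we take $C\ge1$ and start from $\Phi_1=D+\Gamma$.

For large $D$ we have $\frac32\Gamma\Phi_{i+1}+\Gamma\le\exp(3\Phi_i/2k_i)$. Thus $p_i=3\Phi_i/2k_i$ satisfies $p_{i+1}\le e^{p_i}$, and $|u|\le\Phi_n+\Gamma\le e^{p_{n-1}}$. Since $p_1\le2D/k_1$, part (ii) follows. The same estimates show that, from any admissible initial state, the solution exists with $|\xi_i|<1$ as long as $w$ is bounded.

*Lower bound.* Put $\ell=\Gamma+3$. By (9), if $|F_i-\eta_i|\ge\ell$, then $|y_i|\ge3$ and $y_i$ has the sign of $F_i-\eta_i$. We use two elementary lemmas.

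**Lemma 1.** *If $F_i\ge M>0$ and $F_i-\eta_i\ge\ell$ on an interval, then $\int(1+|z_{i+1}|)\,dt\le C/M$ over that interval.*

*Proof.* Since $y_i\ge3$, we have $M\le y_i+\Gamma+|\eta_i|\le Cy_i(1+|\eta_i|)$. Hence $\dot\eta_i\ge cMe^{|\eta_i|/\Gamma}/(1+|\eta_i|)$. With $\eta_i$ as the variable of integration, the integral is at most
$$\frac CM\int_{\mathbb R}(1+|\eta|)^2e^{-|\eta|/\Gamma}\,d\eta.\qquad\blacksquare$$

**Lemma 2.** *Let $A$ be large. Suppose that on an interval $F_i\ge A$, and that $|\dot F_i|\le A^4$ whenever $|F_i-\eta_i|=\ell$. If $|F_i-\eta_i|\le\ell$ at the left endpoint, then this holds throughout the interval.*

*Proof.* When $|F_i-\eta_i|=\ell$, the derivative $\dot\eta_i$ has the sign of $F_i-\eta_i$, and its magnitude is at least $ce^{A/\Gamma}>A^4$. Hence $|F_i-\eta_i|$ is strictly decreasing at such times. $\blacksquare$

Let $L=2\Gamma+4$. We say that level $i$ has an *$(A,B)$-impact* on $J=[t_0,t_0+L/B]$ if, possibly after changing all signs, $F_i-\eta_i=\ell$ at $t_0$ and
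$$F_i\ge A,\qquad |F_i-\eta_i|\le\ell,\qquad B\le-\dot F_i\le A^4\qquad\text{on }J.\tag{10}$$

**Lemma 3.** *There are $A_*,B_*$, depending only on $\Gamma$, such that the following holds. If level $i<n$ has an $(A,B)$-impact on $J$ with $A\ge A_*$ and $B\ge B_*$, then level $i+1$ has an $(A',B')$-impact on a subinterval of $J$, with $A'\ge ce^{A/(2k_i)}$ and $B'\ge B_*$.*

*Proof.* The constant $B_*$ is fixed in Steps 2 and 3, and $A_*$ is chosen afterwards. The constants $c,C$ depend on neither.

*Step 1: $z_{i+1}$ catches up with $F_i$.* We have $y_i(t_0)\ge3$. While $y_i>0$, the signal $\eta_i$ increases, so $y_i(t)\le\ell+\Gamma-B(t-t_0)$. Thus $y_i$ has a first zero $t_c\le t_0+(L-1)/B$. Since $B\le A^4$, the interval $J$ contains
$$J'=[t_c,\ t_c+A^{-4}].$$

We claim that
$$\eta_{i+1}(t_c)\ge-2\Gamma.\tag{11}$$
Let $t'<t_c$ be the first time at which $y_i=1$. On $[t_0,t']$ we have $\dot\eta_i\ge ce^{A/\Gamma}$, while (10) shows that $\eta_i$ rises by at most $2\ell$. Hence $t'-t_0\le Ce^{-A/\Gamma}$, and $F_i$ falls by at most $1$ on this interval.

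Since $y_i$ falls by at least $2$, the state $z_{i+1}=F_i-y_i$ has a net increase. So $z_{i+2}=\dot z_{i+1}>0$ at some time in $(t_0,t')$, and $\eta_{i+1}>-\Gamma$ at that time. On $[t_0,t_c]$ we have $\dot\eta_i\ge0$, hence $F_{i+1}\ge-\Gamma$. By (8) and (9), $\eta_{i+1}$ increases there whenever it is below $-2\Gamma$. This proves (11).

*Step 2: $\xi_{i+1}$ crosses its funnel.* On $J'$, set
$$Y=-y_i,\quad P=G_iY=-\dot\eta_i,\quad X=\xi_{i+1},\quad(\hat F,H,Z)=-(F_{i+1},\eta_{i+1},z_{i+2}).$$
Then $X=\tanh(H/2k_{i+1})$, $|Z-H|\le\Gamma$ and $|Y|\le\ell+\Gamma$. With $b=-\dot F_i\in[B,A^4]$,
$$\dot Y=b-Z,\qquad \rho_{i+1}\dot X=\hat F-Z,\qquad \hat F=P-\dot\rho_{i+1}X.\tag{12}$$
Initially $Y(t_c)=0$ and $H(t_c)\le2\Gamma$. Since $F_i$ varies by at most $1$ on $J'$, (10) gives
$$G_i\asymp G:=e^{F_i(t_c)/k_i}\ge e^{A/k_i}.$$
In particular, $\sqrt G/A^4$ is as large as we please when $A$ is large.

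Take $B_*\ge8\Gamma$. As long as $H\le3\Gamma$, we have $Z\le B/2$, and therefore
$$\dot Y\ge B/2,\qquad \dot X\ge cGB(t-t_c)-C.$$
Because $|X|<1$, the signal $H$ first reaches $3\Gamma$ at a time $t_1\le t_c+CG^{-1/2}$, which lies in $J'$. Put $Y_1=Y(t_1)$. Then $Y\le Y_1$ on $[t_c,t_1]$, and $t_1-t_c\le2Y_1/B$.

Consider the interval from the last time before $t_1$ at which $H=2\Gamma$ up to $t_1$. On it, $X$ increases by at least $c$. Also $Z\ge\Gamma$ there, so (12) gives $\dot X\le CP\le CGY_1$. Combining these facts,
$$GY_1^2\ge cB,\qquad M:=GY_1\ge c\sqrt G.\tag{13}$$

*Step 3: $H$ rises to $\hat F-\ell$.* At $t_1$ we have $\hat F-H\ge cM-4\Gamma>\ell$. Let $[t_1,t_2]\subset J'$ be the maximal interval on which $\hat F-H\ge\ell$ and $Y\ge Y_1/2$. On it, $\hat F\ge cM$. Lemma 1, applied at level $i+1$ with signs changed, gives $t_2-t_1\le C/M$ and
$$Y\ge Y_1-\int_{t_1}^{t_2}|Z|\,dt\ge Y_1\Big(1-\frac{C}{GY_1^2}\Big).$$
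By (13), the right side is at least $3Y_1/4$ once $B_*$ is large. Also $t_2\le t_c+CG^{-1/2}$, so $t_2$ is not the right endpoint of $J'$. Therefore $\hat F-H=\ell$ at $t_2$. With $Y_2=Y(t_2)$ and $M_2=GY_2$, we have
$$c\sqrt G\le M_2\le CG.\tag{14}$$

*Step 4: the new demand falls.* Put $B'=G\sqrt{M_2}$ and $J''=[t_2,t_2+L/B']\subset J'$. Let $[t_2,t_3]\subset J''$ be the maximal interval on which
$$|Y-Y_2|\le Y_2/2,\qquad |\hat F-H|\le\ell+1.\tag{15}$$
On this interval, $P\asymp\hat F\asymp Z\asymp M_2$. Since $b\le A^4$ is small compared with $M_2$, we also have $-\dot Y\asymp M_2$.

Differentiating $P=G_iY$ gives
$$-\dot P=-G_i\dot Y+\frac{P^2}{k_i}\tanh\frac{\eta_i}{2k_i}+\frac{\dot\rho_i}{\rho_i}P.$$
The first term is $\asymp GM_2$. The second is nonnegative and, by (14), at most $CGM_2$. The third has magnitude at most $CM_2$. By (12) and (15), $|\dot X|\le C$, so $\dot{\hat F}$ and $\dot P$ differ by at most $C$. Consequently,
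$$-\dot{\hat F}\asymp GM_2.$$

Let $A'=cM_2$ be the lower bound for $\hat F$ obtained above. For large $A$, (14) yields
$$B'\le-\dot{\hat F}\le CM_2^3\le(A')^4.$$
Lemma 2 now gives $|\hat F-H|\le\ell$ on $[t_2,t_3]$. In addition,
$$|Y-Y_2|\le CM_2/B'=CY_2/\sqrt{M_2}\le Y_2/4.$$
Both inequalities in (15) are thus strict, so $t_3$ is the right endpoint of $J''$. Level $i+1$ therefore has an $(A',B')$-impact on $J''$, with $A'\ge c\sqrt G\ge ce^{A/(2k_i)}$ and $B'\ge G\ge B_*$. $\blacksquare$

It remains to start the induction. Assume (5) with $K$ large, and put $A_1=D-\Gamma$. Then $F_1\ge A_1$ and $\eta_1(0)=0$. By Lemma 1, $F_1-\eta_1$ first equals $\ell$ at a time $t_0\le C/A_1\le C/B$.

Whenever $|F_1-\eta_1|\le\ell$, we have $|\dot\xi_1|\le C$, and hence $|\dot F_1-\dot w|\le C$. At such times $B/2\le-\dot F_1\le A_1^4$. By Lemma 2, level 1 has an $(A_1,B/2)$-impact on $[t_0,t_0+2L/B]\subset[0,K/B]$.

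Lemma 3 now gives nested impacts at all levels. For large $K$ their sizes increase and satisfy
$$A_{i+1}\ge ce^{A_i/(2k_i)}\ge3\Gamma e^{A_i/(3k_i)}+\ell.$$
Thus $a_i=A_i/(3k_i)$ obeys $a_{i+1}\ge e^{a_i}$, with $a_1\ge D/(4k_1)$. During the last impact,
$$|u|=|\eta_n|\ge A_n-\ell\ge e^{a_{n-1}}\ge\exp_{n-1}(a_1).$$
This proves part (i). $\blacksquare$

### B. Proof of Corollary 1

While $h(x)\ge\bar h$, equation (6) gives
$$\dot x=\mu_1+e,\qquad \dot\mu_1=\nu=D-q_0(x-x(0))-q_1\mu_1,\qquad |e|\le\Gamma.$$
Let $B=\min\{1,q_1\}D/2$. The interval $[0,K/B]$ has length $O(1/D)$. On it, Gronwall's inequality gives $\mu_1=O(1)$ and $x-x(0)=O(1/D)$, with constants independent of $n$.

For large $D$, the state therefore stays in $\{h>\bar h\}$ on this interval, and
$$w=\nu=D+O(1),\qquad \dot w=-q_0(\mu_1+e)-q_1\nu=-q_1D+O(1).$$
Condition (5) holds with $0.8D$ in place of $D$, and Theorem 1(i) applies. $\blacksquare$

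### C. Proof of Theorem 2

Put $r=n-m$. Constants now depend only on $n$ and $\kappa$. Assumption 2 gives $2^{1/m}\Omega(s)\le\Omega(2s)\le2^\kappa\Omega(s)$, and hence
$$I\le\sum_{j\ge0}2^j\Omega(2^j)^{-m}\le CI.\tag{16}$$

*(i) Necessity.* For $\theta>0$, set $\tau_j=\theta/\Omega(2^j)$, $t_0=0$ and $t_{j+1}=t_j+\tau_j$. Fix an integer $N$. Let $\nu$ interpolate the values $\nu(t_j)=2^j$ linearly for $j\le N$, and let it be constant after $t_N$.

For $l<N$, the signal $\nu$ agrees up to time $t_{l+1}$ with an admissible signal bounded by $2^{l+1}$. Causality therefore gives
$$|u|\le\Lambda2^{l+1}\Omega(2^{l+1})^r\le C\Lambda2^l(\theta/\tau_l)^r\qquad\text{on }[t_l,t_{l+1}].$$
The $\tau_l$ decay geometrically, so $t_N-t_l\le C\tau_l$. For $t\in[t_j,t_{j+1}]$ with $j<N$, we obtain
$$|z_{m+1}(t)|\le\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}|u(s)|\,ds\le C\Lambda\theta^r\sum_{l\le j}2^l\le C_1\Lambda\theta^r2^j.$$
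Choose $\theta$ so that $C_1\Lambda\theta^r=1/2$. Then $-e^{(m)}=\nu-z_{m+1}\ge2^{j-1}$ on $[t_j,t_{j+1}]$.

The lower derivatives of $-e$ start at zero and so remain nonnegative. By Taylor's formula, $-e$ gains at least $2^{j-1}\tau_j^m/m!$ on the $j$th interval. Summing over $j<N$, letting $N\to\infty$ and using (16) gives
$$\rho\ge\frac{\theta^mI}{2\,m!}.$$
Thus $I<\infty$ and $\Lambda=1/(2C_1\theta^r)\ge c(I/\rho)^{r/m}$.

*(ii) Sufficiency.* Let $\operatorname{sat}_a$ denote clipping to $[-a,a]$. Decompose $\nu=\sum_j\nu_j$, where
$$\nu_0=\operatorname{sat}_1\nu,\qquad \nu_j=\operatorname{sat}_{2^j}\nu-\operatorname{sat}_{2^{j-1}}\nu\quad(j\ge1).$$
Then $|\nu_j|\le2^j$. If $|\nu|\le D$, then $\nu_j\equiv0$ whenever $2^{j-1}\ge D$.

With $s$ as the Laplace variable, write $(1+s)^n=Q_1(s)+s^mQ_2(s)$ with $\deg Q_1=m-1$. The transfer functions
$$T_1(s)=\frac{s^rQ_1(s)}{(1+s)^n},\qquad T_2(s)=\frac{Q_2(s)}{(1+s)^n}$$
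are stable and strictly proper. Their peak-to-peak gains do not change when $s$ is replaced by $s/\gamma$.

Put $\gamma_j=\lambda\Omega(2^j)$ and define the causal input
$$u=\sum_j\gamma_j^r\,T_1(s/\gamma_j)\,\nu_j.$$
Then
$$e=s^{-n}u-s^{-m}\nu=-\sum_j\gamma_j^{-m}\,T_2(s/\gamma_j)\,\nu_j.$$
By (16), $|e|\le C\lambda^{-m}I$, which equals $\rho$ for $\lambda=(CI/\rho)^{1/m}$. Finally,
$$|u|\le C\lambda^r\sum_{2^{j-1}<D}2^j\Omega(2^j)^r\le C\lambda^rD\,\Omega(D)^r.\qquad\blacksquare$$

### D. Proof of Theorem 3

We first prove (ii), with constants depending only on $n,k,\Gamma$ and $\Omega$. Work on the maximal interval on which the solution exists and all $|\zeta_i|<1$. Set $\zeta_{n+1}=0$, so that (7) gives
$$z_{i+1}=\omega_i\big(\tfrac12\zeta_{i+1}-\zeta_i\big),\qquad i\in[n].\tag{17}$$
Thus $|z_{i+1}|\le\frac32\omega_i$. If $|\zeta_i|\ge3/4$, then $z_{i+1}\operatorname{sgn}\zeta_i\le-\omega_i/4$.

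Write $S=S(\zeta_1)$ and $W=\Omega(S)$. Assumption 2 says that $\Omega(s)/s$ is nondecreasing, so $W\ge S\ge1$. We also have $S\le\omega_1\le\dots\le\omega_n$.

*Level 1.* The first error satisfies
$$\rho\dot\zeta_1=g_1z_2+f_1-\dot\mu_1-\dot\rho\zeta_1.$$
By (17), $|\zeta_1|$ decreases whenever $S\ge C_0D$, provided $C_0\ge S(3/4)$ is large enough. Hence
$$R:=C_0D/S\ge1,\qquad |\dot\zeta_1|\le CD=CSR/C_0.$$
The definition of $S$ gives $|\dot S|\le2IW|\dot\zeta_1|$. Using Assumption 2 for $W$, we obtain
$$|\dot\zeta_1|+\frac{|\dot\omega_1|}{\omega_1}+\frac{|\dot W|}{W}+\frac{|\dot R|}{R}\le CWR.\tag{18}$$

*Higher levels.* Let $\beta_i=(1+n^{-2})^{i-2}$. We prove by induction that, for $2\le i\le n$,
$$\sigma(\zeta_i)\le CR^{\beta_i},\qquad |\dot\zeta_i|+\frac{|\dot\omega_i|}{\omega_i}\le CWR^{\beta_{i+1}}.\tag{19}$$
The second inequality holds for $i=1$ by (18). Assume that it holds for $i-1$. Differentiating (7) gives
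$$\dot\zeta_i=2g_iW\sigma(\zeta_i)\big(\tfrac12\zeta_{i+1}-\zeta_i\big)+\Delta_i,$$
where
$$\Delta_i=\frac{2f_i}{\omega_{i-1}}-\frac{2z_i}{\omega_{i-1}}\,\frac{\dot\omega_{i-1}}{\omega_{i-1}}+2\dot\zeta_{i-1}.$$
By (17), $|f_i|/\omega_{i-1}\le D/S+C\le CR$. Therefore $|\Delta_i|\le CWR^{\beta_i}$.

Consider $V=\log\sigma(\zeta_i)-\beta_i\log R$, and suppose that $V\ge\log C_2$ for a large constant $C_2>\sigma(3/4)$. Then $|\zeta_i|\ge3/4$ and
$$\frac{d}{dt}|\zeta_i|\le-(cC_2-C)\,WR^{\beta_i}.$$
In this range, $d\log\sigma/d|\zeta_i|\ge1$. Together with (18), this gives
$$\dot V\le-(cC_2-C)\,WR^{\beta_i}+CWR<0.$$
Since $V(0)<\log C_2$, the first inequality in (19) follows.

It implies $|\dot\zeta_i|\le CWR^{\beta_i}$. Since $|\sigma'|/\sigma\le2n^2\sigma^{1/n^2}$, we also get
$$\Big|\frac{d}{dt}\log\sigma(\zeta_i)\Big|\le CWR^{\beta_{i+1}}.$$
The second inequality in (19) now follows from $\omega_i=\omega_{i-1}W\sigma(\zeta_i)$.

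*The input.* For $i\le n$ we have $\beta_i\le e^{1/n}\le n/(n-1)$, so $\sum_{i=2}^n\beta_i\le n$. Hence
$$|u|\le\omega_n\le C\,S\,W^{n-1}R^n=C\,(SR)\,(WR)^{n-1}.$$
Here $SR=C_0D$, and Assumption 2 gives
$$WR=R\,\Omega(S)\le\Omega(RS)\le C_0^\kappa\,\Omega(D).$$
This is the claimed bound. Since $S$ and $R$ are at most $C_0D$, (19) keeps every $\zeta_i$ in a compact subset of $(-1,1)$. The solution is therefore global, and (ii) is proved.

For (i), note that the estimates at level $i$ use only the bounds on $f_j,g_j$ with $j\le i$. The state $z_1=\mu_1+e$ is bounded, so level 1 satisfies the hypotheses of (ii) for some $D$ and $\Gamma$. Once levels $1,\dots,i-1$ have been estimated, (17) bounds $z_2,\dots,z_i$. Then $f_i$ and $g_i$ are bounded along the solution, and level $i$ satisfies the hypotheses after $D$ and $\Gamma$ are enlarged. After $n$ such steps, (ii) applies. $\blacksquare$
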